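\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{open}[thm]{Open Problem}

\newcommand{\dft}[1]{\textbf{\textit{#1}}}
\newcommand{\K}{\mathcal{K}}
\DeclareMathOperator{\MSS}{MSS}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\cyc}{cyc}

\title{How Many Dogs Does It Take?\\ Guaranteed Stable Submarriages with Three Genders}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gale and Shapley proved in 1962 that $n$ women and $n$ men can always form $n$ stable couples. Alkan found in 1988 that $n$ women, $n$ men and $n$ dogs cannot always form $n$ stable families. Ostrovsky and Rosenbaum later studied \emph{stable submarriages}, in which players who stay single may not block, and left open whether one of linear size always exists.

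We ask how many players it takes to guarantee a stable submarriage of $n$ families, when preferences are complete but otherwise arbitrary and we may choose the sizes of the genders. The answer is exactly $4n-1$. Any $n$ women, $n$ men and $2n-1$ dogs suffice, while $4n-2$ players do not, however they are divided among the genders. We also show that spare men can stand in for spare dogs: $n$ women can all be married whenever there are at least $n$ men, at least $n$ dogs, and at least $7n/2$ men and dogs together. Consequently, with $n$ players of each gender, the worst-case size of a maximum stable submarriage lies between $\lfloor 4n/7\rfloor$ and $\lfloor(3n+1)/4\rfloor$. The standard rounding of a stable fractional matching gives only $\lceil n/2\rceil$.
\end{abstract}

\section{Introduction}

\subsection{Previous Work}

With two genders, a stable marriage always exists \cite{GS62}. In the three gender stable marriage problem (3GSM), a family consists of a woman, a man and a dog, and every player ranks the families that he, she or it could join. Here stable marriages may fail to exist \cite{Alkan88}, and deciding existence is NP-complete \cite{NH91}. Existence can be restored by restricting the preferences \cite{Danilov03}. For arbitrary preferences, one has to relax the notion of a solution.

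Ostrovsky and Rosenbaum \cite{OR14} considered the following relaxation. A \emph{stable submarriage} is a set of disjoint families that is stable among the players it marries. They asked how small a maximum stable submarriage can be in a market with $n$ players of each gender, and in particular whether its size is always $\Omega(n)$ \cite[Open Problem 5.2]{OR14}. The corresponding question for roommates is understood through the work of Tan \cite{Tan90}, who restores stability by removing one player from each of certain odd cycles. Other relaxations include the perturbed capacities of Nguyen and Vohra \cite{NV18} and the Gale--Shapley type theorem for triples of Berger and Holzman \cite{BH26}.

The strongest earlier guarantees we know of come from combining two kinds of results. Aharoni and Fleiner \cite{AF03} deduced from Scarf's lemma \cite{Scarf67} that a stable \emph{fractional} matching always exists. Every submarriage inside its support is stable. With suitable capacities, the support is \emph{fractionally balanced}: it carries weights that give all players of a gender the same weighted degree. F\"uredi \cite{Furedi81} and Aharoni, Berger, Briggs, Segal-Halevi and Zerbib \cite{ABBSZ22} bounded the matching numbers of such hypergraphs. Their bounds yield
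\begin{itemize}
\item $\lceil n/2\rceil$ stable families when the genders have sizes $(n,n,n)$;
\item $n$ stable families for sizes $(n,2n-1,2n-1)$;
\item $n$ stable families for sizes $(n,n,n^2-n/2)$, with $n$ even.
\end{itemize}
Fractional balance alone cannot give much more. It does not force a matching larger than $\lceil n/2\rceil$ for sizes $(n,n,n)$, nor one of size $n$ for sizes $(n,2n-2,2n-2)$ or $(n,n,\binom n2)$ \cite[Section 4 and Corollary 1.9]{ABBSZ22}.

\subsection{Overview of our results}

A matchmaker must deliver $n$ stable families. She may invite any number of players of each gender, but she learns their preferences only after they arrive. How many should she invite? Unless we say otherwise, preferences are strict and complete, with no further restriction.

\subsubsection{Four players per family}

\begin{thm}\label{thm:main}
Let $n\ge1$.
\begin{enumerate}
\item[(a)] Every market with $n$ women, $n$ men and $2n-1$ dogs has a stable submarriage of size $n$.
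\item[(b)] If $p+q+r\le 4n-2$, then some market with $p$ women, $q$ men and $r$ dogs has no stable submarriage of size $n$.
\end{enumerate}
\end{thm}

Thus the matchmaker needs exactly $4n-1$ players, and she can promise a family to every woman and every man she invites. Part (a) follows from a statement in the spirit of Tan's theorem, in which single women and men keep their right to block.

\begin{thm}\label{thm:delete}
Every three gender market, of any size and possibly with unacceptable triples, has a submarriage $S$ and a set $X$ of at most $|S|$ single dogs such that every unstable triple for $S$ contains a dog of $X$.
\end{thm}

\subsubsection{Genders of similar size}

In Theorem \ref{thm:main}(a) all spare players have the same gender. When the genders have equal size, it therefore marries only half of the market. Our next result makes use of spare players of two genders at once.

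\begin{thm}\label{thm:mixed}
If $q\ge n$, $r\ge n$ and $q+r\ge 7n/2$, then every market with $n$ women, $q$ men and $r$ dogs has a stable submarriage of size $n$.
\end{thm}

\begin{cor}\label{cor:balanced}
In every market with $n$ players of each gender, any prescribed $\lfloor 4n/7\rfloor$ women can be married in a stable submarriage. In some such markets, every stable submarriage has size at most $\lfloor(3n+1)/4\rfloor$.
\end{cor}

The first assertion is Theorem \ref{thm:mixed} applied after discarding the other women, and the second is Theorem \ref{thm:main}(b). This answers the question of Ostrovsky and Rosenbaum up to the constant, which we do not determine.

Our existence proofs use Brouwer's fixed point theorem, and we make no claim about running time. In a fractional matching, the load on a player is the total weight of the player's triples. The fixed point argument allows other, nonlinear loads, and we choose them so that the fixed point can be rounded.

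For Theorem \ref{thm:delete}, the load on a dog is the \emph{second largest} weight of its triples. The number $2n-1$ then arises from a dimension count. The same count underlies the closest relative of Theorem \ref{thm:main}(a), a theorem of Nyman, Su and Zerbib \cite[Theorem 1.2]{NSZ20}: two cakes can be cut into $n$ pieces each so that $n$ out of $2n-1$ players prefer disjoint pairs of pieces.

For Theorem \ref{thm:mixed}, we charge men and dogs for cycles in the graph that the weighted triples induce between them. This forces the heavy edges to form a forest. We then distribute a matching of the forest among the women by the topological method of Aharoni and Haxell \cite{AH00}.

\section{Background and Definitions}

\subsection{Markets and submarriages}

We follow the terminology of \cite{OR14}, but allow the genders to have different sizes. A \dft{market} has disjoint finite sets $A$, $B$ and $D$ of \dft{women}, \dft{men} and \dft{dogs}, together called \dft{players}. A \dft{triple} $abd$ consists of one player of each gender. Each player $v$ has a strict linear order $\succ_v$ on the triples containing $v$.

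A \dft{submarriage} $S$ is a set of disjoint triples, called \dft{families}. The players in these families are \dft{married} and the others are \dft{single}. A triple $t$ is \dft{unstable} for $S$ if each of its members is single or strictly prefers $t$ to his, her or its family. The submarriage is \dft{stable} if no unstable triple consists of three married players. We write $\MSS(P)$ for the largest size of a stable submarriage under preferences $P$.

\begin{rem}
In a market with \dft{unacceptable triples}, only the triples in a given subset of $A\times B\times D$ are ranked, may be families, or may be unstable. Section \ref{sec:thresholds} and the proof of Theorem \ref{thm:delete} apply to these markets word for word.
\end{rem}

\subsection{Thresholds and loads}\label{sec:thresholds}

This section is a version of the fixed point argument behind \cite{Scarf67,AF03}, arranged to allow nonlinear loads. We write $x_+=\max(x,0)$.

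Let $R_v$ be the number of triples containing $v$. Number them by $\rk_v(t)\in\{1,\dots,R_v\}$ from \emph{worst to best}. A \dft{threshold vector} $\theta$ assigns a number $\theta_v\in[0,R_v]$ to each player. It gives each triple the \dft{weight}
\[
y_t=3\min\Big\{1,\ \min_{v\in t}\,(\rk_v(t)-\theta_v)_+\Big\}.
\]
The weights are continuous piecewise linear functions of $\theta$. Put
\[
H=\{t : y_t>0\},\qquad T=\{v : \theta_v>0\}.
\]
The players in $T$ are \dft{tight}. We call $\theta$ \dft{admissible} if $y_t<3$ for every triple $t$.

\begin{lem}\label{lem:admissible}
Suppose that $\theta$ is admissible.
\begin{enumerate}
\item[(i)] Every triple contains a tight player.
\item[(ii)] $|H|\le|T|$.
\item[(iii)] If $S\subseteq H$ is a submarriage, then every unstable triple for $S$ contains a player who is both tight and single. In particular, $S$ is stable.
\end{enumerate}
\end{lem}

\begin{proof}
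Let $t$ be a triple. Since $y_t<3$, we can choose a member $v=v(t)$ with $\rk_v(t)<\theta_v+1$. Ranks are at least $1$, so $v$ is tight. This proves (i).

Every $t'\in H$ containing $v$ has $\rk_v(t')>\theta_v>\rk_v(t)-1$, and hence $t'\succeq_v t$. If $t\in H$, then $t$ is therefore the worst triple of $v(t)$ in $H$. So $t\mapsto v(t)$ is injective on $H$, which proves (ii). If $v(t)$ is married in $S\subseteq H$, then $v(t)$ does not prefer $t$ to its family, which proves (iii).
\end{proof}

A \dft{load} for $v$ is a continuous function $L_v\ge0$ of the weights that vanishes whenever $v$ lies in no triple of $H$. Given a load and a \dft{capacity} $\kappa_v>0$, consider the update
\begin{equation}\label{eq:update}
\theta_v\ \longmapsto\ \min\{R_v,\ (\theta_v+L_v-\kappa_v)_+\}.
\end{equation}
We say that $v$ is \dft{settled} if this update leaves $\theta_v$ unchanged.

\begin{lem}\label{lem:settled}
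A settled player $v$ has $L_v\le\kappa_v$, with equality if $v$ is tight.
\end{lem}

\begin{proof}
If $\theta_v=R_v$, then $v$ lies in no triple of $H$, so $L_v=0$. If $\theta_v<R_v$ and $L_v>\kappa_v$, the update increases $\theta_v$. Thus $L_v\le\kappa_v$. If $\theta_v>0$ and $L_v<\kappa_v$, the update decreases $\theta_v$.
\end{proof}

\section{Preferences without Large Stable Submarriages}

In this section we prove Theorem \ref{thm:main}(b). The construction plants $n-1$ copies of the cyclic roommates triangle of Gale and Shapley \cite{GS62}. Two members of a triangle can run off together only if a player of the third gender will join them. A submarriage of size $n$ always supplies such a player, so it can be stable only if every triangle has a single member.

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
We may assume $p,q,r\ge n$, as otherwise there is no submarriage of size $n$. Fix $n-1$ disjoint \dft{triangles} $\{a_i,b_i,d_i\}$, each with one player of each gender, and order each cyclically by $a_i\to b_i\to d_i\to a_i$. For a member $v$ of a triangle, let $v^+$ and $v^-$ be its successor and predecessor.

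If a triple contains exactly two members of some triangle, call these two its \dft{couple} and the third player its \dft{guest}. Each player $v$ ranks triples by the following classes, best first, and arbitrarily within a class. The first two classes are empty if $v$ is in no triangle.
\begin{center}
\begin{tabular}{c|l}
class & triples containing $v$\\ \hline
1 & those with couple $\{v,v^+\}$\\
2 & those with couple $\{v^-,v\}$\\
3 & those with guest $v$\\
4 & all others
\end{tabular}
\end{center}

Let $S$ be a submarriage of size $n$. For each triangle, at most one family contains two or more of its members. Hence some family $t_0$ meets every triangle in at most one player. This family is in class 4 for all its members. At most $(4n-2)-3n=n-2$ players are single, so some triangle is entirely married. We choose a member $v$ of that triangle as follows.

\begin{description}
\item[Case 1: some family contains exactly two members of the triangle.] Name them $v^-$ and $v$. Then $v^-\notin t_0$, the family of $v$ is in class 2, and the family of $v^+$ is in class 3 or 4.
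\item[Case 2: no family does.] Choose $v$ with $v^-\notin t_0$. The families of $v$ and $v^+$ are in class 3 or 4.
\end{description}

Let $g$ be the member of $t_0$ with the same gender as $v^-$. Since $g\ne v^-$, the triple $\{v,v^+,g\}$ is in class 1 for $v$, in class 2 for $v^+$ and in class 3 for $g$. All three players are married and prefer this triple to their families. Thus $S$ is not stable.
\end{proof}

\section{Existence of Large Stable Submarriages}

\subsection{Spare dogs}

\begin{proof}[Proof of Theorem \ref{thm:delete}]
For a dog $d$, let $L_d$ be the second largest of the weights $y_t$ with $d\in t$, counted with multiplicity. If $d$ lies in fewer than two triples, let $L_d=0$. For a triple $t=abd$ and a player $v\in A\cup B$, put
\[
x_t=(y_t-L_d)_+,\qquad L_v=\sum_{t\ni v}x_t .
\]
Give every player capacity $1$. The updates (\ref{eq:update}) define a continuous map from the box of threshold vectors to itself. By Brouwer's theorem, there is a vector $\theta$ at which every player is settled. It is admissible, because $y_{abd}\le L_d+L_a\le2$ by Lemma \ref{lem:settled}.

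Regard each triple $abd$ as an edge joining $a$ to $b$ in a bipartite multigraph. Then $x$ is a fractional matching with total weight exactly $1$ at every tight woman and every tight man. The bipartite matching polytope is integral, so $x$ is a convex combination of matchings contained in its support. Let $S$ be one that occurs with positive coefficient. It covers every tight woman and man, so $|T\setminus D|\le2|S|$. Each dog lies in at most one triple with $x_t>0$. Therefore $S$ is a submarriage, and $S\subseteq H$.

Let $X$ be the set of tight single dogs. By Lemma \ref{lem:admissible}(iii), every unstable triple contains a dog of $X$. It remains to bound $|X|$. Let $D_S$ be the set of married dogs. A tight dog has $L_d=1$, so it lies in at least two triples of $H$. A married dog lies in at least one. Hence
\[
|H|\ \ge\ 2|T\cap D|+|D_S\setminus T|\ =\ |T\cap D|+|X|+|S|.
\]
On the other hand, Lemma \ref{lem:admissible}(ii) gives $|H|\le|T|\le|T\cap D|+2|S|$. Thus $|X|\le|S|$.
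\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
Take $S$ and $X$ from Theorem \ref{thm:delete}. The dogs of $X$ are single, so $S$ is stable. Suppose that $|S|\le n-1$. Then some woman and some man are single. Since $|S|+|X|\le2n-2$, some dog outside $X$ is single too. These three form an unstable triple that avoids $X$, a contradiction.
\end{proof}

\begin{rem}
The bound $|X|\le|S|$ is sharp. For $n\ge2$, take the market of Theorem \ref{thm:main}(b) with sizes $(n,n,2n-2)$. Any stable $S$ leaves a woman and a man single, so $X$ must contain every single dog. Hence $|X|\ge n-1\ge|S|$.
\end{rem}

\subsection{Spare men and spare dogs}

In this section we prove Theorem \ref{thm:mixed}. We treat the thresholds of the women as $n-1$ free parameters and let only the men and dogs settle. We first show that every such state contains a forest with a matching of size $n$. We then vary the parameters until each woman owns an edge of a matching.

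Let $\Delta$ be the simplex of probability vectors $u=(u_a)_{a\in A}$, and let $Q=\prod_{v\in B\cup D}[0,R_v]$. A point of $\Delta\times Q$ determines a threshold vector by setting
\[
\theta_a=R_a(1-nu_a)_+\qquad(a\in A).
\]
Some woman has $u_a\ge1/n$, so at most $n-1$ women are tight. A woman with $u_a=0$ lies in no triple of $H$.

\subsubsection{Charging for cycles}

For a man $b$ and a dog $d$, put $z_{bd}=\sum_a y_{abd}$. For $s\ge0$, let $G_s$ be the simple bipartite graph formed by the edges $bd$ with $z_{bd}>s$ and their endpoints. The distinct graphs $G_s$ form a finite chain under inclusion. For a graph $G$, write $\cyc(G)$ for the dimension of its cycle space:
\[
\cyc(G)=\#\text{edges}-\#\text{vertices}+\#\text{components}.
\]

Fix an order of the men and an order of the dogs, and put $h=r-n$. If $G$ has a cycle, define
\[
\varphi(G)=
\begin{cases}
\text{the first dog lying on a cycle of }G, & \text{if }\cyc(G)\le h,\\
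\text{the first man lying on a cycle of }G, & \text{if }\cyc(G)>h.
\end{cases}
\]
The \dft{charge} $\pi_v$ of a man or dog $v$ is the length of the set
\[
\{s\ge0 : G_s\text{ has a cycle and }\varphi(G_s)=v\}.
\]
Changing one $z_e$ by $\varepsilon$ changes $G_s$ only on an interval of length $|\varepsilon|$, so $\pi_v$ is continuous. It is linear in $z$ wherever the order of the coordinates of $z$ is fixed.

Put $\delta=(q+r)^{-2}$ and give each $v\in B\cup D$ the piecewise linear load
\[
L_v=\sum_{e\ni v}z_e+\frac{q+r}{\delta}\,\pi_v .
\]
Given capacities for the men and dogs, let $W\subseteq\Delta\times Q$ be the set of points at which all of them are settled. It is defined by piecewise linear equations, so it is a finite union of polytopes.

\begin{lem}\label{lem:generic}
The capacities $\kappa_v\in(1-\delta,1)$ can be chosen so that
\begin{enumerate}
\item[(i)] no nonempty set of men has the same total capacity as a set of dogs, and
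\item[(ii)] $W$ has dimension at most $n-1$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition (i) excludes finitely many hyperplanes. For $J\subseteq B\cup D$, let $P_J$ be the face of $\Delta\times Q$ on which every man and dog outside $J$ has threshold $0$. It has dimension $n-1+|J|$. By Lemma \ref{lem:settled}, $W$ is contained in the union over $J$ of the fibers
\[
\{w\in P_J : L_v(w)=\kappa_v\text{ for all }v\in J\}.
\]
Cut $P_J$ into finitely many polytopes on which $(L_v)_{v\in J}$ is affine. On a piece where this map has rank $|J|$, every fiber has dimension at most $n-1$. Every other piece has an image of measure zero in $\mathbb{R}^J$. So almost every choice of capacities satisfies both conditions.
\end{proof}

Fix such capacities from now on.

\begin{lem}\label{lem:forest}
At every point of $W$, the threshold vector is admissible, and $G_\delta$ is a forest with a matching of size $n$.
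\end{lem}

\begin{proof}
By Lemma \ref{lem:settled}, every man and dog has load less than $1$. Hence all weights are less than $1$, and $\theta$ is admissible. The set of $s$ for which $G_s$ has a cycle is an interval $[0,\beta)$, possibly empty. Since $\beta=\sum_v\pi_v\le\delta$, the graph $G_\delta$ is a forest.

Call a man or dog \dft{charged} if $\pi_v>0$, and \dft{saturated} if he or it is tight and not charged. We claim:
\begin{equation}\label{eq:hall}
\text{any set of saturated players of one gender is covered by a matching of }G_\delta .
\end{equation}
Indeed, the edges at a saturated player have total weight $\kappa_v>1-\delta$. Those belonging to $G_\delta$ therefore have total weight more than $1-(q+r)\delta=1-1/(q+r)$. The edges at any player have total weight less than $1$. So $j\ge1$ saturated players of one gender have more than $j-j/(q+r)>j-1$ neighbors in $G_\delta$. Hall's theorem gives (\ref{eq:hall}).

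Let $c=\cyc(G_0)$. Two nested graphs with the same value of $\cyc$ have the same cycles, and hence the same value of $\varphi$. So at most $h$ dogs and at most $(c-h)_+$ men are charged. We distinguish two cases.

\medskip\noindent\textbf{Case 1: $c\le q+r-2n$.}
Then at most $r-n$ dogs and at most $q-n$ men are charged. Some woman is not tight, so Lemma \ref{lem:admissible}(i) and the completeness of the preferences imply that all men or all dogs are tight. In either event, $n$ players of one gender are saturated, and (\ref{eq:hall}) applies.

\medskip\noindent\textbf{Case 2: $c\ge q+r-2n+1$.}
Call a component of $G_0$ \dft{tight} if all its vertices are tight. Let there be $k$ tight components and $k'$ other components. Every tight man or dog has positive load and so is a vertex of $G_0$. Thus $G_0$ has at least $|T\setminus A|+k'$ vertices. By Lemma \ref{lem:admissible}(ii), it has at most $|H|\le n-1+|T\setminus A|$ edges. Therefore $c\le n-1+k$, and
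\[
k\ \ge\ q+r-3n+2\ \ge\ n/2+2 .
\]
We show that every tight component, with at most one exception, contains two saturated players of the same gender. Applying (\ref{eq:hall}) in each of these components then gives a matching of size at least $2(k-1)\ge n$.

Let $\Gamma$ be a tight component. If $\Gamma$ had no cycle, none of its vertices would be charged. The total weight of its edges would then equal both the total capacity of its men and that of its dogs, contrary to Lemma \ref{lem:generic}(i). So there is a smallest graph $G'$ in the chain $(G_s)$ that has a cycle inside $\Gamma$. Fix such a cycle $C$. It has at least two men and two dogs. We are done with $\Gamma$ unless $C$ contains both a charged dog $d$ and a charged man $b$.

Suppose that it does. We have $d=\varphi(G_s)$ for some $s$ with $\cyc(G_s)\le h$. This graph has a cycle through $d$, hence inside $\Gamma$, so it contains $G'$. Thus $\cyc(G')\le h$. We also have $b=\varphi(G_{s'})$ for some $s'$ with $\cyc(G_{s'})>h$. Let $G^*$ be the smallest graph in the chain with $\cyc(G^*)>h$. Then
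\[
C\subseteq G'\subseteq G^*\subseteq G_{s'} .
\]
The man $b$ lies on a cycle of $G^*$, and he is the first man on any cycle of $G_{s'}$. It follows that $b=\varphi(G^*)$. Since $G^*$ does not depend on $\Gamma$, this happens in at most one component.
\end{proof}

\subsubsection{Giving each woman a family}

For a multigraph $F$ and $k\ge1$, let $\K_k(F)$ be the simplicial complex whose faces are the matchings of $F$ that extend to a matching with at least $k$ edges. A complex is \dft{$j$-connected} if it is nonempty and every continuous map into it from a sphere of dimension at most $j$ extends over the ball. The next lemma is the reason for working with forests.

\begin{lem}\label{lem:connected}
Let $F$ be a multigraph whose underlying simple graph is a forest. If $F$ has a matching of size $k\ge1$, then $\K_k(F)$ is $(k-2)$-connected.
\end{lem}

This is a consequence of known results on independence complexes of chordal graphs \cite{FVT07,Woodroofe09}. Appendix \ref{app:forest} gives a direct proof.

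\begin{proof}[Proof of Theorem \ref{thm:mixed}]
For $w\in W$, let $F(w)$ be the set of triples $abd$ with $y_{abd}>0$ and $z_{bd}>\delta$. View it as a multigraph in which $abd$ joins $b$ to $d$. Its underlying simple graph is $G_\delta$. By Lemmas \ref{lem:forest} and \ref{lem:connected}, the complex $\K_n(F(w))$ is $(n-2)$-connected.

Triangulate $W$ so that each of the piecewise linear functions $y_t$ and $z_e-\delta$ has constant sign on the relative interior of each simplex $\sigma$. Then $F(w)$ takes a constant value $F(\sigma)$ there. Strict inequalities persist under small perturbations, so every face $\tau$ of $\sigma$ satisfies $F(\tau)\subseteq F(\sigma)$, and hence $\K_n(F(\tau))\subseteq\K_n(F(\sigma))$.

We build a continuous map $\psi$ on $W$ that sends each simplex $\sigma$ into $\K_n(F(\sigma))$. On the vertices, choose its values arbitrarily in the required complexes. Then extend it over the simplices in order of dimension. Each extension is possible because, by Lemma \ref{lem:generic}(ii), the boundary of a simplex is a sphere of dimension at most $n-2$.

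In barycentric coordinates, $\psi(w)$ is a probability distribution on triples of $H$ that have distinct men and distinct dogs. Let $\lambda_a(w)$ be the probability it gives to the triples containing the woman $a$. On $W$ we have
\begin{equation}\label{eq:lambda}
\sum_a\lambda_a=1,\qquad\text{and}\qquad \lambda_a>0\ \text{ implies }\ u_a>0 .
\end{equation}
By Tietze's theorem, extend each $\lambda_a$ to a continuous real function on $\Delta\times Q$. Put $g_a=(1/n-\lambda_a)_+$ and $g=\sum_a g_a$. Define a continuous map from $\Delta\times Q$ to itself by applying (\ref{eq:update}) to the men and dogs, and
\[
u_a\ \longmapsto\ \frac{u_a+g_a}{1+g}
\]
to the women. By Brouwer's theorem it has a fixed point $w$. All men and dogs are settled there, so $w\in W$. Moreover $g\,u_a=g_a$ for every woman $a$.

By (\ref{eq:lambda}), some woman has $\lambda_a\ge1/n$. For her, $g_a=0$ and $u_a>0$, so $g=0$. Hence $\lambda_a\ge1/n$ for \emph{every} woman. Choose for each woman one triple containing her from the support of $\psi(w)$. These $n$ triples are disjoint and lie in $H$. By Lemma \ref{lem:admissible}(iii), they form a stable submarriage.
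\end{proof}

\section{Concluding Remarks and Open Questions}

Let $\mu(p,q,r)$ be the minimum of $\MSS(P)$ over all complete preferences for $p$ women, $q$ men and $r$ dogs. Theorem \ref{thm:main}(b) gives
\begin{equation}\label{eq:upper}
\mu(p,q,r)\ \le\ \min\Big\{p,\ q,\ r,\ \Big\lfloor\frac{p+q+r+1}{4}\Big\rfloor\Big\}.
\end{equation}
For $p\le q\le r$, Theorems \ref{thm:main}(a) and \ref{thm:mixed} give equality when $r\ge2p-1$ or $q+r\ge7p/2$. We do not know whether a spare player is always equally useful in every gender.

\begin{open}
Does equality always hold in (\ref{eq:upper})? In particular, is $\mu(n,n,n)=\lfloor(3n+1)/4\rfloor$?
\end{open}

A first step would be to replace $7n/2$ by $3n-1$ in Theorem \ref{thm:mixed}, which would raise $4/7$ to $2/3$. The extra $n/2$ in our proof is spent on the tight components in Case 2 of Lemma \ref{lem:forest}.

Both existence proofs use the fact that two of the genders span a bipartite graph. This fails in the three person stable assignment problem of \cite{NH91,OR14}, where any three players may form a group.

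\begin{open}
Without genders, exactly how many players guarantee a stable submatching of $n$ triples?
\end{open}

Finally, the preferences in the proof of Theorem \ref{thm:main}(b) are inconsistent in the sense discussed in \cite{NH91,OR14}: which of two dogs a woman prefers can depend on the man.

\begin{open}
If preferences are consistent, how many dogs guarantee that $n$ women and $n$ men can all be married in a stable submarriage?
\end{open}

\appendix

\section{Large Matchings in Forests}\label{app:forest}

\begin{proof}[Proof of Lemma \ref{lem:connected}]
We use induction on $k$. For $k=1$ the claim says only that the complex is nonempty.

Let $k\ge2$. Choose an edge $e$ joining a leaf of the underlying forest to its neighbor $v$, and let $Y$ be the set of all other edges of $F$ at $v$. Every other edge that meets $e$ belongs to $Y$, and a matching contains at most one edge of $Y$. So for every matching $M$, the set $(M\setminus Y)\cup\{e\}$ is a matching at least as large as $M$. It follows that the faces of $\K_k(F)$ that avoid $Y$ form a cone $\mathcal{C}$ with apex $e$.

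Every remaining face contains exactly one edge $f\in Y$, and this edge lies in a matching of size $k$. The link of such an $f$ is $\K_{k-1}(F_f)$, where $F_f$ is obtained by deleting both endpoints of $f$. This link is contained in $\mathcal{C}$, and it is $(k-3)$-connected by induction.

Thus $\K_k(F)$ is obtained from the contractible complex $\mathcal{C}$ by attaching a cone over each of these links. Collapsing $\mathcal{C}$ to a point shows that $\K_k(F)$ is homotopy equivalent to the wedge of their suspensions, or to a point if there are none. Each suspension is $(k-2)$-connected, and so is their wedge.
\end{proof}

\end{document}
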